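# A Lower Bound for Randomized Methods for Constrained Convex Problems without a Dual Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a known convex function over a Euclidean ball of radius $R$, subject to one convex constraint whose gradient is $L_G$-Lipschitz and which is given by a first-order oracle. If the optimal multiplier $y^*$ is known within a constant factor, then $K$ calls give infeasibility $\epsilon=\mathcal O(L_GR^2/K^2)$ and suboptimality $(1+y^*)\epsilon$. We prove that without this knowledge, in high dimension, every *randomized* method with such a guarantee has
$$\epsilon=\Omega\Big(\frac{L_GR^2}{K^2}\cdot\frac{\log K}{\log\log K}\Big),$$
even under Slater's condition. For smooth data of unit scale, the same construction shows that an $\epsilon$-optimal and $\epsilon$-feasible point requires $\Omega\big(\sqrt{\Lambda/(\epsilon\log\Lambda)}\big)$ calls, where $\Lambda=\log\log\log(1/\epsilon)$. A deterministic method shows that these bounds are sharp up to the factors $\log\log K$ and $\sqrt{\log\Lambda}$, respectively.

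## 1. Introduction

Let $X$ be a compact convex subset of a Euclidean space. We consider
$$\rho^*\triangleq\min_{x\in X}\ \rho(x)\triangleq f(x)+g(x)\quad\text{s.t.}\quad G(x)\le0, \tag{1.1}$$
where $f$ is a known convex function, and $g$ and $G$ are smooth convex functions given by an oracle. The Lagrangian of (1.1) has the coupling term $\Phi(x,y)=g(x)+yG(x)$ with $y\ge0$. This term is not bilinear, and its curvature in $x$ grows with $y$. Step-sizes of primal-dual methods therefore depend on the size of an optimal multiplier $y^*$, which is rarely known.

Yazdandoost Hamedani and Aybat [14, Section 4.2] showed that backtracking removes the need for a bound on $y^*$. For general conic constraints, their method APDB controls the objective error and the infeasibility at the rate $\mathcal O(1/K)$. The constant in their bound grows polynomially with $\|y^*\|$. We ask how far a guarantee of this kind can be improved. Can a method that is not told the size of $y^*$ do as well as one that is? We show that it cannot, even with one constraint and with randomization.

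**Related Work.** The order $1/K$ is optimal when there are many linear constraints, accessed through matrix-vector products [11]. For one constraint, or when the whole Jacobian is returned, Zhang and Lan [16] obtain $\mathcal O(1/\sqrt\epsilon)$ complexity. Their constant depends on the smoothness of the Lagrangian near $y^*$, and they prove lower bounds in terms of that quantity.

Level-set methods [1, 8, 10] avoid the multiplier by searching for $\rho^*$, at the cost of a logarithmic factor. Deng, Lan and Lin [2] bound this factor by $\min\{(1+\|y^*\|_1)\log(1+\|y^*\|_1),\log(1/\epsilon)\}$. For simple bilevel problems, Zhang, Chen, Xu and Zhang [15] prove an $\mathcal O(\epsilon^{-1/2}\log(1/\epsilon))$ upper bound. Their $\Omega(\epsilon^{-1/2})$ lower bound is inherited from single-level minimization. These results do not decide whether an extra factor is necessary.

**Contribution.** Our main result shows that an unbounded extra factor is necessary for all randomized methods. There is no linear-span assumption, queries may be arbitrary points, and the objective is a diagonal quadratic known in advance.

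The difficulty is that a lower bound for randomized methods needs an instance that is fixed before the queries are made. A method can then aim at points where many pieces of the constraint are tied, and learn about all of them in one call. We place the pieces at Poisson positions along a randomly marked tree, and we weight them so that every additional tie spreads them further apart. We also give a deterministic method, which shows that the lower bound is nearly sharp.

Several ingredients are borrowed. Smoothed maxima of affine functions come from [5, 9], and hiding their directions at random is as in [3, 13]. The deterministic method uses the level function of [8] and an accelerated prox-level step of Lan [6]. It retracts tentative bisection decisions, in the spirit of noisy binary search [4].

**Organization of the Paper.** Section 2 gives the oracle model and the main results, and Section 3 proves them. Section 4 applies them to the error measure of [14] and to data of unit scale. Section 5 lists what remains open.

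## 2. The Oracle Model and Main Results

We write $\log t\triangleq\max\{1,\log_2t\}$, use $\ln$ for the natural logarithm, and set
$$\Lambda(K,\Gamma)\triangleq\min\{\log K,\ \log\log\log\Gamma\}.$$

**Assumption 1.** The compact convex set $X$ lies in the ball of radius $R$ about the origin, and $f$ is convex and continuous on $X$. The real-valued functions $g$ and $G$ are convex on the whole space, and their gradients are Lipschitz with constants $L_g$ and $L_G$. Problem (1.1) is feasible.

**Definition 1.** A *method* knows $X,f,R,L_g,L_G$ and the tolerances. A *call* at any point returns the values and gradients of $g$ and $G$ there. All other computation is free. The method outputs $\hat x\in X$, which is a *$(\delta,\epsilon)$-solution* if $\rho(\hat x)-\rho^*\le\delta$ and $G(\hat x)\le\epsilon$. A *multiplier* is a number $y^*\ge0$ with $\rho^*=\min_X(\rho+y^*G)$.

**Theorem 2.1 (Main Result I).** *There are absolute constants $c,\Lambda_0>0$ with the following property. Let $K\in\mathbb N$ and $\Gamma\ge1$ satisfy $\Lambda\triangleq\Lambda(K,\Gamma)\ge\Lambda_0$. Let $L_G,R,\delta>0$ and*
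$$0<\epsilon\le c\,\frac{L_GR^2}{K^2}\cdot\frac{\Lambda}{\log\Lambda}.$$
*Then there are a dimension and a convex quadratic form $f$, whose gradient is Lipschitz with constant $\Gamma\delta L_G/(K\epsilon)$, such that the following holds with $g=0$ and $X$ the ball of radius $R$. For every randomized method making at most $K$ calls, there is a $G$ satisfying Assumption 1 for which:*

*(i) Slater's condition holds, and every multiplier satisfies $y^*\le\Gamma\delta/\epsilon$;*

*(ii) with probability at least $3/4$, the output is not a $(\delta+y^*\epsilon,\epsilon)$-solution for any multiplier $y^*$.*

The proof is in Section 3.2.

**Theorem 2.2 (Main Result II).** *Suppose Assumption 1 holds and $\delta,\epsilon>0$. Define*
$$N\triangleq1+R\sqrt{\frac{L_G}{\epsilon}+\frac{L_g}{\delta}},\qquad \Gamma_*\triangleq\frac{\rho^*-\min\{\rho(x):x\in X,\ G(x)\le\epsilon\}}{\delta}.$$
*A deterministic method, which is not given $\Gamma_*$, finds a $(\delta,\epsilon)$-solution in $\mathcal O\big(N\sqrt{\Lambda(N,\Gamma_*)}\big)$ calls.*

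The proof is in Section 3.3.

**Remark 2.3.** If a multiplier exists, then $\Gamma_*\le y^*\epsilon/\delta$. Consider the class with $g=0$ and $y^*\le\Gamma\delta/\epsilon$. When $\Lambda=\Lambda(N,\Gamma)$ is large, the two theorems place its randomized complexity between constant multiples of $N\sqrt{\Lambda/\log\Lambda}$ and $N\sqrt\Lambda$.

**Remark 2.4.** Suppose a number $\bar y\in[y^*,2y^*]$ is given. With the tolerance $\delta+\bar y\epsilon/2$ we have $\Gamma_*\le2$, so Theorem 2.2 gives a $(\delta+y^*\epsilon,\epsilon)$-solution in $\mathcal O(N)$ calls. Thus the extra factor in Theorem 2.1 comes from not knowing the size of the multiplier.

## 3. Methodology

The hard constraint is a smoothed maximum of affine pieces, arranged in chains along a tree. Each piece has its own hidden direction. Each node also has a coordinate that lowers all pieces inside that node. The objective makes such a shortcut affordable when the node is randomly *marked*.

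To learn whether a node is marked before working through it, a method must traverse an extra chain, the *guard* of the node. The length of the guard is at least the expected work that this information saves.

### 3.1. Auxiliary Results

**Parameters.** Fix an integer $n\ge6$ and let $r=4^n$. Form the sequence $b_0,\dots,b_{J-1}$ by repeating the value $2^k$ exactly $6\cdot2^k$ times, for $k=n+1,\dots,2n$ in turn. Then $J\le12r$ and $\max\{8,n\}\le b_\ell\le r$.

Consider the ordered tree with root at level $J$ and leaves at level $0$, in which each node at level $\ell+1$ has $b_\ell$ children. It has $V\le2r^{12r}$ nodes. A node $\mu$ is *left of* $\nu$ if it precedes $\nu$ in preorder and is not an ancestor of $\nu$.

Starting from $T_0=Q_0=P_0>0$, define
$$T_{\ell+1}=b_\ell T_\ell,\quad Q_{\ell+1}=(b_\ell+\tfrac14)Q_\ell,\quad a_\ell=\frac{b_\ell Q_\ell}{8T_\ell},\quad P_{\ell+1}=(b_\ell-\tfrac12)P_\ell+\frac{T_\ell}{a_\ell}.$$
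Choose $T_0$ so that $T\triangleq T_J=1600K$. Put $Q\triangleq Q_J$ and $P\triangleq73T^2/(rQ)$. We have $a_\ell\ge1$ and $T\le Q\le e^{3n/2}T\le r^2T$, so $P\ge T/r^3$.

**Marks.** Each non-root node $\nu$ at level $\ell$ has an independent coin $\beta_\nu\in\{0,1\}$ with mean $1/b_\ell$. It is *marked* if its coin is $1$ and the coins of its earlier siblings are $0$. The root is unmarked. An internal node has at most one marked child, and it has one with probability at least $1/2$. Let $\Theta$ be the set of marked nodes that have no marked proper ancestor.

**Entry and exit pairs.** Each node $\nu$, at level $\ell$, has an entry pair $(s_\nu,Z_\nu)$ and an exit pair $(s_\nu^+,Z_\nu^+)$. Each pair consists of a number and a set of nodes.

- The root enters with $(0,\emptyset)$. The first child of $\nu$ enters with $(s_\nu,Z_\nu\cup\{\nu\})$. Every other child enters with the exit pair of the preceding sibling.
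- A marked node exits with $(s_\nu+\frac54Q_\ell,\ Z_\nu)$.
- An unmarked node has $s_\nu^+=s_\nu+Q_\ell$. Its exit set is $Z_\nu\cup\{\nu\}$ if it is a leaf, and is the exit set of its last child otherwise.

By induction, $Z_\nu\subseteq Z_\nu^+$, and $s_\mu\le s_\nu$ for all $\mu\in Z_\nu$. If $\nu$ is a proper descendant of a node $\nu'$ at level $k$, then
$$s_{\nu'}\le s_\nu\le s_\nu^+\le s_{\nu'}+Q_k,\qquad Z_{\nu'}\cup\{\nu'\}\subseteq Z_\nu\subseteq Z_{\nu'}\cup\operatorname{subtree}(\nu'). \tag{3.1}$$
The bound on $s_\nu^+$ uses that at most one child of each node is marked.

**Chains.** A chain consists of an interval, a set of nodes and a *width*. The *mass* of a subinterval is its length divided by the width. There are two kinds of chains.

| Chain | Interval | Set | Width | Total mass |
|---|---|---|---|---|
| work chain of a leaf $\nu$ | $[s_\nu,\ s_\nu+Q_0]$ | $Z_\nu\cup\{\nu\}$ | $1$ | $T_0$ |
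| guard of a non-root $\nu$ at level $\ell$ | $[s_\nu+\frac98Q_\ell,\ s_\nu+\frac54Q_\ell]$ | $Z_\nu$ | $a_\ell$ | $T_\ell/b_\ell$ |

Each chain carries a Poisson process of *points*, with intensity one per unit of mass. Measured from the left endpoints, these processes are independent of each other and of the coins.

The chains *inside* $\nu$ are those of its proper descendants, or its work chain if $\nu$ is a leaf. The sets of these chains all contain $\nu$. A chain is *covered* if its set meets $\Theta$.

**Lemma 3.1.** *Let the load be the sum of $1/\text{width}$ over all points on uncovered chains. Its expectation is at most $P$.*

*Proof.* Every chain inside a marked node is covered. For a node at level $\ell$, consider the sum of $1/\text{width}$ over the points inside it, omitting those inside its marked proper descendants. We claim that its mean is at most $P_\ell$.

This is clear for a leaf. At level $\ell+1$, the guards of the children contribute $T_\ell/a_\ell$ in expectation. The expected number of unmarked children is at most $b_\ell-\frac12$, and the sum for a child is independent of that child's mark. This proves the claim.

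It remains to show $P_J\le P$. The numbers $u_\ell=P_\ell Q_\ell/T_\ell^2$ satisfy $u_0=1$ and
$$u_{\ell+1}=\Big(1+\frac1{4b_\ell}\Big)\Big[\Big(1-\frac1{2b_\ell}\Big)u_\ell+\frac8{b_\ell^2}\Big]\le\Big(1-\frac1{4b_\ell}\Big)u_\ell+\frac9{b_\ell^2}.$$
The $6\cdot2^k$ steps with $b_\ell=2^k$ therefore turn a value $u$ into at most $u/4+36\cdot2^{-k}$. Hence $u_J\le4^{-n}+72\cdot4^{-n}=73/r$. ∎

**Labels.** Let $i(\nu)\in\{1,\dots,V\}$ be the preorder index of $\nu$, and define
$$j(\nu)=2^{V-i(\nu)}+\sum_{\mu\text{ marked, left of }\nu}2^{V-i(\mu)},\qquad\theta=\sum_{\mu\text{ marked}}2^{V-i(\mu)}.$$
The labels $j(\nu)$ are distinct elements of $\{1,\dots,2^V-1\}$. The entry pair of $\nu$, and the labels of $\nu$ and of the nodes in $Z_\nu$, depend only on coins left of $\nu$.

**Lemma 3.2.** *We have $j(\nu)\le\theta$ for $\nu\in\Theta$, and $j(\nu)>\theta$ for $\nu\in Z^+_{\rm root}$.*

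*Proof.* By the exit rule, $Z^+_{\rm root}$ contains no node of the subtree of a marked node. So in both cases $\nu$ has no marked proper ancestor, and the sum in $j(\nu)$ runs over all marked $\mu$ with $i(\mu)<i(\nu)$. If $\nu$ is marked, then $j(\nu)$ is a partial sum of $\theta$. If it is not, then $2^{V-i(\nu)}$ exceeds the sum of the remaining terms of $\theta$. ∎

**Depth.** For $t\ge0$ let
$$\omega(t)=\exp\Big(n\sum_{k=0}^{J-1}\min\Big\{1,\frac{8t}{9Q_k}\Big\}\Big).$$
For $v\in\mathbb R^{2^V-1}$, the *depth* of a pair $(\tau,Z)$ is
$$d(\tau,Z;v)=\tau+\sum_{\mu\in Z}\omega(\tau-s_\mu)\,v_{j(\mu)}.$$
The depth of a position $\tau$ on a chain is computed with the set of that chain.

Depth is affine in $v$. Its slope is nonnegative and has $\ell_1$-norm at most $W\triangleq Ve^{nJ}$. A *probe* is a vector $v\ge0$. At a probe, depth is nondecreasing in $Z$, and it increases in $\tau$ at rate at least $1$.

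**The exploration.** We now define a process that discloses at least as much as the oracle will. It keeps a *current leaf*, initially the first leaf. All coins and points of nodes left of the current leaf are disclosed. The current leaf and its ancestors form the *path*.

A chain is *exhausted* once its whole interval has been explored. It is *open* if it belongs to a path node and is not exhausted. The explored part of an open chain is an initial segment, which starts out empty.

Given a probe $v$, a *round* has three steps.

1. Let $\lambda_{\max}$ be the least depth of a right endpoint of an open chain. Let $\lambda_*$ be the least value of depth plus width among the unexplored points of open chains, with $\lambda_*=\infty$ if there are none. Set $\lambda=\min\{\lambda_*,\lambda_{\max}\}$.
2. Explore all positions of depth at most $\lambda$ on open chains, and disclose the points there. The round is *successful* if $\lambda_*<\lambda_{\max}$.
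3. Disclose the coins of the nodes whose guards have just been exhausted. If one of these nodes is marked, move to the first leaf after the subtree of the highest such marked node. Otherwise, if the work chain is exhausted, move to the next leaf. If the required leaf does not exist, the exploration *finishes*.

Rounds are repeated with the same probe until one is successful or the exploration finishes. An unsuccessful round exhausts a chain, so there are at most $2V$ unsuccessful rounds in total.

At the start of each round, conditionally on the past, the unexplored parts of the open chains carry independent Poisson processes. To see this, scan them in order of increasing depth. The event $\{\lambda\le t\}$ depends only on the points of depth at most $t$. Thus $\lambda$ is a stopping time, and by the strong Markov property of Poisson processes [7], the parts beyond it are again Poisson and independent of the scan.

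**Lemma 3.3.** *After a successful round, every undisclosed point has depth at least $\lambda$. So does the exit pair of the root.*

*Proof.* For points on open chains this holds by construction. Every other undisclosed point lies in the subtree of a later sibling of a path node.

By monotonicity, the entry depth of a node is at most its exit depth, and at most the depth of every position in its subtree. It therefore suffices to show that each path node has exit depth at least $\lambda_{\max}$.

We argue upward along the path. The guard of a marked path node is open, because otherwise step 3 would have left that node. Its right endpoint is the exit pair. The exit pair of an unmarked current leaf is the right endpoint of its open work chain. An unmarked internal node has exit depth at least that of its last child, and hence at least that of its child on the path. ∎

The next lemma is the reason for the weights $\omega$. Up to $J+1$ chains may be tied at a probe, yet a round explores only a constant mass on average.

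**Lemma 3.4.** *For every probe, the conditional expectation of the mass explored in a round is at most $40$.*

*Proof.* Call an open chain *competing* if its left endpoint has depth at most $\lambda_{\max}$. Only competing chains are explored in the round.

Suppose that the guards of $\nu$ and $\nu'$ both compete, where the levels are $\ell<k$. Let $\tau_1$ be the right endpoint of the first guard and $\tau'$ the left endpoint of the second. By (3.1),
$$\tau_1\le s_\nu^++\tfrac14Q_\ell\le s_{\nu'}+\tfrac{33}{32}Q_k=\tau'-\tfrac3{32}Q_k .$$
On the other hand, $d(\tau',Z_{\nu'};v)\le\lambda_{\max}\le d(\tau_1,Z_\nu;v)$. Since $\omega$ is nondecreasing, it follows that
$$\sum_{\mu\in Z_\nu\setminus Z_{\nu'}}\omega(\tau_1-s_\mu)\,v_{j(\mu)}\ge\tfrac3{32}Q_k. \tag{3.2}$$

On the guard of $\nu$ we have $\tau-s_\mu\ge\frac98Q_\ell$ for all $\mu\in Z_\nu$. So only the terms of $\ln\omega$ with index above $\ell$ vary there. Their total variation is at most
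$$\frac{nQ_\ell}8\sum_{i>\ell}\frac1{Q_i}\le\frac n{4b_\ell}\le\frac14 .$$
As $e^{1/4}<3/2$, the sum in (3.2) stays at least $Q_k/16$ when $\tau_1$ is replaced by any $\tau$ on this guard.

The nodes $\mu$ in (3.2) lie in the subtree of $\nu'$, so $\tau-s_\mu<\frac98Q_k$. The $k$-th term of $\ln\omega(\tau-s_\mu)$ thus has derivative $8n/(9Q_k)$. Hence this term contributes at least $n/18$ to the derivative of depth along the guard of $\nu$.

Contributions from different $k$ add. Therefore depth increases at rate at least $1+n(i-1)/18$ along the $i$-th highest competing guard.

We now split the newly explored positions into two parts.

- *Positions with depth plus width at most $\lambda$.* Order the unexplored positions by depth plus width. The mass that precedes the first Poisson point is dominated by an exponential variable of mean $1$. So this part has expected mass at most $1$.
- *The remaining positions.* On a chain of width $a$, they have depth in $(\lambda-a,\lambda]$. If depth increases at rate at least $S$ on that chain, their mass is at most $1/S$.

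Summing over the work chain and the competing guards, the second part has mass at most
$$2+\frac{18}n(1+\ln J)\le38.$$
Here we used $J\le12\cdot4^n$ and $n\ge6$. ∎

**Lemma 3.5.** *Suppose $K\ge2V$. Submit at most $K$ probes, each depending on the disclosed information and on independent randomness. Then the exploration finishes with probability at most $1/20$.*

*Proof.* There are at most $K+2V\le2K$ rounds. By Lemma 3.4, the expected total explored mass is at most $80K$.

Let $E_\nu$ be the event that the guard of $\nu$ is exhausted in step 2 of some round. If the exploration finishes, then each leaf either has its work chain exhausted, or lies in the subtree of a node $\nu$ for which $E_\nu$ occurs and $\beta_\nu=1$. The work chains in a subtree at level $\ell$ have total mass $T_\ell$. Writing $\ell(\nu)$ for the level of $\nu$, we get
$$T\,\mathbf 1_{\rm finish}\le(\text{explored mass of work chains})+\sum_\nu\mathbf 1_{E_\nu}\,\beta_\nu\,T_{\ell(\nu)} .$$

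The process does not use $\beta_\nu$ until that coin is disclosed, and $E_\nu$ is decided by then. Hence $E_\nu$ is independent of $\beta_\nu$. The term for $\nu$ has expectation $\mathbb P(E_\nu)\,T_{\ell(\nu)}/b_{\ell(\nu)}$, which is at most the expected explored mass of its guard. Thus $T\,\mathbb P(\text{finish})\le80K$, and $T=1600K$. ∎

### 3.2. Proof of Theorem 2.1

Let $B=9W$ and $\Gamma_0=2B^{2^{V+1}}$. We need
$$K\ge2V,\qquad P\ge1+W^2V,\qquad\Gamma\ge\Gamma_0. \tag{3.3}$$
We have $V,W\le2^{\mathcal O(nr)}$, $P\ge K/r^3$ and $\log\log\log\Gamma_0=\mathcal O(nr)$. So (3.3) holds whenever $n4^n\le c_1\Lambda$, for a small absolute constant $c_1$. Take the largest such $n$. If $\Lambda_0$ is large enough, then $n\ge6$ and $r=\Omega(\Lambda/\log\Lambda)$.

We first work in the units
$$L_G=1,\qquad R^2=2100\,Q^2P,\qquad\epsilon_0=Q,\qquad\delta_0=(10QW)^2 .$$

**Step 1: the instance.** Choose $M$ so that, with probability at least $19/20$, no chain has more than $M$ points. Write $x=(\xi,\zeta)$ with $\zeta\in\mathbb R^{2^V-1}$. The vector $\xi$ consists of blocks of a dimension $D$, to be fixed below. There are $M$ blocks for each chain and one further block. Draw an independent uniform unit vector in each block.

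Let $\sigma=1/(2W)$. Consider the $i$-th point $\tau$, with $i\le M$, of a chain with set $Z$ and width $a$. Let $e$ be the unit vector of the corresponding block. The *piece* of this point is the affine function
$$p(x)=4Q-d(\tau,Z;\sigma\zeta)-\tfrac12\sqrt a\,\langle e,\xi\rangle .$$
The *terminal piece* $p_\infty$ is defined in the same way from the pair $(Q,Z^+_{\rm root})$, with width $1$ and the last block. It is never disclosed.

Let $\varphi$ be the maximum of the constant $-Q$ and all pieces. Put $\mathcal C=\{(\xi,\zeta):\|\xi\|\le R,\ \zeta\ge0\}$, and define
$$G(x)=\min_{u\in\mathcal C}\Big\{\varphi(u)+\tfrac12\|x-u\|^2\Big\},\qquad f(x)=\sum_jB^{2j}\zeta_j^2 .$$
The function $G$ is a Moreau envelope, so it is convex with a $1$-Lipschitz gradient, and the minimizer $u$ depends continuously on $x$. The function $f$ is not random.

Call the instance *good* if no chain has more than $M$ points and the load is at most $20P$. By Lemma 3.1 and Markov's inequality, this has probability at least $9/10$.

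**Step 2: a Slater point.** Consider a good instance. Let $\bar\xi=\sum(10Q/\sqrt a)\,e$, where the sum runs over the terminal piece and the pieces on uncovered chains. Let $\bar\zeta$ equal $10QW$ at the labels of $\Theta$ and zero elsewhere. By (3.3), the point $\bar x=(\bar\xi,\bar\zeta)$ satisfies
$$\|\bar x\|^2\le100Q^2(20P+1+W^2V)\le R^2 .$$

At $\bar x$, a piece on a covered chain has depth at least $5Q$. Every other piece has $\frac12\sqrt a\langle e,\bar\xi\rangle=5Q$. So all pieces are at most $-Q$ there, and
$$G(\bar x)=\min G=-Q.$$
Thus Slater's condition holds, and a multiplier exists [12]. For every multiplier, Lemma 3.2 gives
$$\rho^*+y^*Q\le f(\bar x)\le2\delta_0B^{2\theta}. \tag{3.4}$$
Since $\rho^*\ge0$ and $\theta<2^V$, this yields $y^*\le\Gamma_0\delta_0/\epsilon_0$.

**Step 3: a simulated run.** Run the method against the following oracle. At a query $x=(\xi,\zeta)$, submit the probe $\sigma\zeta_+$ to the exploration, where $\zeta_+$ is the positive part of $\zeta$. Stop if the exploration finishes. Otherwise, let $\varphi'$ be the maximum of $-Q$ and the pieces of the disclosed points, and answer using the corresponding envelope $G'$. By Lemma 3.5, the run is stopped with probability at most $1/20$.

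Let $\gamma$ be the largest value of $\frac12\sqrt a$ over all widths, and put $\eta=1/(8\gamma(R+\gamma))$. Consider the event that
$$|\langle e,\xi\rangle|\le\eta\|\xi\| \tag{3.5}$$
for each query and for the output, and for every unit vector $e$ whose piece was undisclosed when that point was chosen.

The run does not use $e$ before its piece is disclosed. By Chebyshev's inequality, each instance of (3.5) therefore fails with probability at most $1/(D\eta^2)$. There are at most $(K+1)(2VM+1)$ instances. Choose $D$ so that they all hold with probability at least $19/20$.

Let $\mathcal E$ be the event that the instance is good, the run is not stopped, and (3.5) holds. Then $\mathbb P(\mathcal E)\ge4/5$.

**Step 4: on $\mathcal E$, the simulated answers are the true answers.** Fix a query $x=(\xi,\zeta)$, and let $u$ be the minimizer that defines $G'(x)$. By optimality, $u$ is the projection onto $\mathcal C$ of $x$ minus a subgradient of $\varphi'$ at $u$. Hence
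$$u_\xi=t\Big(\xi+\sum_i\alpha_i\tfrac12\sqrt{a^{(i)}}\,e_i\Big),\qquad\zeta_+\le u_\zeta\le\zeta_++\sigma\bar w .$$
Here the sum runs over the disclosed pieces, with widths $a^{(i)}$ and weights $\alpha_i\ge0$ of total at most $1$. Also $0<t\le1$, $\bar w\ge0$ and $\|\bar w\|_1\le W$.

We have $t\|\xi\|\le R+\gamma$. So (3.5) gives $\gamma|\langle e,t\xi\rangle|\le\frac18$ for every piece that was undisclosed before this query.

Let $p^\circ$, of width $a$, be the piece that attains $\lambda_*$ in the successful round. It was disclosed during this query, and its depth at the probe is $\lambda-a$. Passing from $\zeta_+$ to $u_\zeta$ raises this depth by at most $\sigma^2W^2=\frac14$. Since $a\ge1$,
$$p^\circ(u)\ge4Q-(\lambda-a)-\tfrac14-\tfrac a4-\tfrac18\ge4Q-\lambda+\tfrac38 .$$
A piece $p$ that is still undisclosed has its unit vector orthogonal to all the $e_i$. By Lemma 3.3,
$$p(u)\le4Q-\lambda+\tfrac18 .$$
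Thus $\varphi=\varphi'$ near $u$. Since $\varphi\ge\varphi'$ everywhere and $u$ is continuous in $x$, we get $G=G'$ near $x$. By induction over the queries, the simulated run coincides on $\mathcal E$ with the run on $G$.

**Step 5: the output fails.** We claim that on $\mathcal E$,
$$f(\hat x)\le f(\bar x)+\delta_0\quad\Longrightarrow\quad G(\hat x)>\epsilon_0. \tag{3.6}$$
By (3.4), the premise gives $f(\hat x)\le3\delta_0B^{2\theta}$. Hence $|\hat\zeta_j|\le\sqrt{3\delta_0}/B\le2Q$ for all $j>\theta$.

By Lemma 3.2, the terminal piece involves only these coordinates of $\zeta$. Its depth at $\sigma\hat\zeta$ is therefore at most $Q+2Q\sigma W=2Q$. Since $\|\nabla p_\infty\|^2\le\frac12$, (3.5) yields
$$G(\hat x)\ge p_\infty(\hat x)-\tfrac12\|\nabla p_\infty\|^2\ge2Q-\tfrac18-\tfrac14>Q .$$
This proves (3.6).

By (3.4) and (3.6), on $\mathcal E$ the output is not a $(\delta_0+y^*\epsilon_0,\epsilon_0)$-solution for any multiplier. Averaging over the instance, there is a good instance on which the method fails with probability at least $4/5$.

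**Step 6: scaling.** Let $L_f\le\Gamma_0$ be the Lipschitz constant of $\nabla f$. In our units,
$$\frac{\epsilon_0}{L_GR^2}=\frac r{2100\cdot73\,T^2}=\Omega\Big(\frac{\Lambda}{K^2\log\Lambda}\Big),\qquad\frac{y^*\epsilon_0}{\delta_0}\le\Gamma,\qquad\frac{L_f\,\epsilon_0}{L_G\,\delta_0}\le\frac{\Gamma}{K}.$$
These three ratios do not change when $x$, $G$ and $f$ are rescaled. Rescale to the prescribed $R$, $L_G$ and $\delta$. For a small enough constant $c$ we then have $\epsilon\le\epsilon_0$. Replacing $\epsilon_0$ by $\epsilon$ only weakens each assertion. ∎

**Remark 3.6.** Step 4 gives agreement in a neighborhood of each query. The theorem therefore also holds for any oracle whose answer depends only on $G$ near the query.

**Remark 3.7.** The paper [14] assumes that $G$ is globally Lipschitz. Our $G$ has $\|\nabla G\|\le2L_GR$ on $X$, because $\nabla G(\bar x)=0$. Its infimal convolution with $2L_GR\|\cdot\|$ is globally Lipschitz, has an $L_G$-Lipschitz gradient, and has the same values and gradients on $X$. So this assumption does not help methods that query in $X$, as APDB does.

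### 3.3. Proof of Theorem 2.2

The notation here is independent of that in Sections 3.1 and 3.2. Multiply $\rho$ by $\epsilon/\delta$, so that $\delta=\epsilon$, and let $L$ be the larger of the two resulting smoothness constants. Define
$$\psi_t(x)=\max\{G(x),\rho(x)-t\}.$$
Let $m_{v,t}$ be obtained from $\psi_t$ by linearizing $g$ and $G$ at $v$. Then
$$m_{v,t}(x)\le\psi_t(x)\le m_{v,t}(x)+\tfrac L2\|x-v\|^2 .$$

The method keeps $t_0\le\rho^*$, $x_0\in X$ and $U\ge\psi_{t_0}(x_0)$. It stops when $U\le\epsilon$, and $x_0$ is then a solution. To start, make one call in $X$ and solve the linearized version of (1.1). Its value and solution satisfy these conditions with $U=2LR^2$.

Each *stage* replaces $U$ by $7U/8$. Let $N_U=3R\sqrt{L/U}\ge2$. We show that a stage costs $\mathcal O\big(N_U\sqrt{\Lambda(N,\Gamma_*)}\big)$ calls. Summing this geometric series over the stages proves the theorem.

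**Two measures of progress.** A stage begins with a call at $x_0$. For $s\ge0$, let $t(s)=t_0+\frac U4(2^s-1)$. In the following definitions, $v$ ranges over the points queried so far in the stage.

- Let $z(s)$ be the point of least norm in $\{x\in X:m_{v,t(s)}(x)\le0\text{ for all }v\}$. Set $p(s)=N_U\|z(s)\|^2/R^2$, except that $p(s)=\infty$ if this set is empty or $s=0$.
- Let $F(s)=\min_v\min_{x\in X}\{m_{v,t(s)}(x)+\frac L2\|x-v\|^2\}\le U$, attained at $x(s)$. Set $q(s)=2N_U(1-F(s)/U)$ if $F(s)>U/2$, and $q(s)=\infty$ otherwise.

The function $p$ is nonincreasing in $s$, and $q$ is nondecreasing. A new call can only increase them, and their finite values lie in $[0,N_U]$. If $p(s)=\infty$, then $t(s)\le\rho^*$. If $q(s)=\infty$, then $\psi_{t(s)}(x(s))\le U/2$.

It suffices to find $s$ and $s'$ with
$$s\le s'\le s+1,\qquad p(s)=q(s')=\infty. \tag{3.7}$$
Indeed, $\psi$ is jointly convex in $(t,x)$, and $\frac12(t_0+t(s'))\le t(s)+U/8$. So the midpoint of $x_0$ and $x(s')$ has $\psi_{t(s)}$-value at most $3U/4+U/8$. The next stage uses this midpoint and the level $t(s)$.

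**Lemma 3.8.** *Let $s\le s'$, with $q(s)$ and $p(s')$ finite, and let $0<\lambda\le N_U$. One call produces new values $p^+,q^+$ such that*
$$\lambda\big(p^+(u)-p(s')\big)+\lambda^{-1}\big(q^+(u)-q(s)\big)\ge1\qquad\text{for all }u\in[s,s'].$$

*Proof.* Let $\alpha=\lambda/N_U$ and query $v=(1-\alpha)x(s)+\alpha z(s')$. We may assume that $p^+(u)$ and $q^+(u)$ are finite. Evaluating the new model at $(1-\alpha)x(s)+\alpha z^+(u)$ and using convexity gives
$$F^+(u)\le(1-\alpha)F(s)+\tfrac12L\alpha^2\|z^+(u)-z(s')\|^2 .$$
The point $z^+(u)$ lies in the convex set whose least-norm point is $z(s')$. So the squared distance is at most $R^2(p^+(u)-p(s'))/N_U$. Since $F(s)>U/2$,
$$\frac{\alpha U}2\le\frac U{2N_U}\big(q^+(u)-q(s)\big)+\frac{L\alpha^2R^2}{2N_U}\big(p^+(u)-p(s')\big).$$
Divide by $\alpha U/2$ and use $LR^2\le UN_U^2$. ∎

Let $\mathrm{Push}(u,\lambda,\bar P,\bar Q)$ repeat this call with $s=s'=u$ for as long as $p(u)<\bar P$ and $q(u)<\bar Q$. Suppose that initially $p(u)\ge P$ and $q(u)\ge Q$, where $P\le\bar P$ and $Q\le\bar Q$. Summing Lemma 3.8 over all calls but the last bounds the number of calls by
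$$1+\lambda\big(\min\{p(u),\bar P\}-P\big)+\lambda^{-1}\big(\min\{q(u),\bar Q\}-Q\big), \tag{3.8}$$
where $p(u)$ and $q(u)$ are the final values.

A *bracket* for a target $(\bar P,\bar Q)$ is a tuple $(s,s',P,Q)$ such that
$$s\le s',\qquad p(s)\ge\bar P,\quad q(s)\ge Q,\qquad p(s')\ge P,\quad q(s')\ge\bar Q .$$
Fix $A_0\ge\frac12$ and an integer $h$ with $1\le h\le N_U^2$. Put $A_i=10^iA_0$ and $\lambda=\sqrt h$. Let $\chi=2$, except that when $A_0=\frac12$, $\chi$ may be any power of $2$ greater than $1$.

**Lemma 3.9.** *Let $0\le i\le h$. A bracket $(s,s',P,Q)$ for the target $(P+A_i,Q+A_i)$ can be turned into another bracket for the same target, such that for some integer $k\ge0$:*

- *the new interval lies in the old one and is shorter by a factor of at least $\chi^k$;*
- *the increments $\Delta P$ and $\Delta Q$ are nonnegative;*
- *the gain $\Delta P+\Delta Q+kA_0/4$ lies in $[A_i/4,A_i/2]$;*
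- *the number of calls is at most $C_i$ times the gain, where $C_0=96\lambda$ and $C_i=C_{i-1}+8/A_{i-1}+80/\lambda$.*

*In particular, $C_h\le200\sqrt h$.*

*Proof.* Denote the target by $(\bar P,\bar Q)$.

Let $i=0$. Run $\mathrm{Push}(u,1,\bar P,\bar Q)$ at the midpoint $u$, which costs at most $1+2A_0\le4A_0$ calls. Replace $s$ by $u$ if $p(u)\ge\bar P$, and replace $s'$ by $u$ otherwise. Take $k=1$.

If $A_0=\frac12$, proceed instead as follows. After at most one call from Lemma 3.8 with weight $1$, every $u\in[s,s']$ has $p(u)\ge\bar P$ or $q(u)\ge\bar Q$. We can then bisect $\log_2\chi$ times without further calls, and again take $k=1$.

Now let $i\ge1$ and $A=A_{i-1}$. Repeat the following iteration until the accumulated gain is at least $A_i/4$. Since the gain so far is below $5A/2$, the current bracket $(s,s',P,Q)$ is also a bracket for $(P+A,Q+A)$. Apply the case $i-1$ to obtain $(s_1,s_1',P_1,Q_1)$. Then run
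$$\mathrm{Push}(s_1',\lambda,P+A,\bar Q)\qquad\text{and}\qquad\mathrm{Push}(s_1,1/\lambda,\bar P,Q+A).$$
Set $P_2=\min\{p(s_1'),P+A\}$ and $Q_2=\min\{q(s_1),Q+A\}$. By (3.8), the two pushes cost at most
$$\lambda(P_2-P_1+Q_2-Q_1)+2+20A/\lambda .$$

*Case 1: $q(s_1')\ge\bar Q$ and $p(s_1)\ge\bar P$.* Adopt the bracket $(s_1,s_1',P_2,Q_2)$, and add the $k$ of the recursive call to the count. The gain $\gamma$ of this iteration lies in $[A/4,5A/2]$. Since $\lambda\le C_{i-1}$, its cost is at most $C_{i-1}\gamma+2+20A/\lambda\le C_i\gamma$.

*Case 2: otherwise.* Some $u\in\{s_1,s_1'\}$ then has both $p(u)\ge P+A$ and $q(u)\ge Q+A$. Run $\mathrm{Push}(u,1,\bar P,\bar Q)$, at cost at most $1+20A$. Adopt $(u,s',P,Q+A)$ if $p(u)\ge\bar P$, and $(s,u,P+A,Q)$ otherwise. Discard the $k$ of the recursive call. The gain is $A$, and the cost of the iteration is at most $(C_{i-1}/2+2\lambda+46)A\le C_iA$.

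The final gain is at most $5A/2+5A/2=A_i/2$. ∎

**Completing a stage.** We first need an integer $n$ with $q(2^n)=\infty$. Try $n=2,4,16,\dots$, squaring each time, and run $\mathrm{Push}(2^n,1,N_U+1,N_U+1)$. Each trial costs $\mathcal O(N_U)$ calls. It succeeds if $t(2^n)\ge\rho^*$, because $p(2^n)$ then stays finite.

Let $x^*$ solve (1.1). The point $x^*+(\epsilon/U)(x_0-x^*)$ has $G\le\epsilon$, so convexity gives $\rho^*-\rho(x_0)\le U\Gamma_*$. Hence $\rho^*-t_0\le U(1+\Gamma_*)$, and every value tried is $\mathcal O((\log\log\Gamma_*)^2)$.

If a trial value exceeds $16N_U$, enlarge it until $t(2^n)$ exceeds the upper bound on $\max_X\rho$ given by the quadratic model at $x_0$. That trial then succeeds.

Now set
$$n'=\min\{n,16N_U\},\qquad A_0=8N_U/n',\qquad h=\lceil\log_{10}(2n')\rceil,$$
and take $\chi=2^n$ if $A_0=\frac12$. Then $h\le N_U^2$, $h=\mathcal O(\Lambda(N,\Gamma_*))$ and $16N_U\le A_h\le160N_U$. The number of trials was $\mathcal O(\log\log n')=\mathcal O(\sqrt h)$.

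Apply Lemma 3.9 with $i=h$ to the bracket $(0,2^n,0,0)$. In $\mathcal O(N_U\sqrt h)$ calls we obtain $(s,s',P,Q)$ with $p(s)=q(s')=\infty$ and gain at least $4N_U$. There are three possibilities.

- If $P>N_U$, then $p(s')=q(s')=\infty$.
- If $Q>N_U$, then $p(s)=q(s)=\infty$.
- Otherwise $k\ge n'$, so $\chi^k\ge2^n$ and $s'-s\le1$.

Each of them gives (3.7). ∎

## 4. Application to Guarantees without a Dual Bound

When no dual bound is available, [14, Section 4.2] bounds the larger of the objective error and $\kappa$ times the infeasibility, simultaneously for all $\kappa>0$. For problem (1.1) with $g=0$, consider guarantees of the form
$$\max\big\{|\rho(\hat x)-\rho^*|,\ \kappa\,[G(\hat x)]_+\big\}\le(y^*+\kappa)\,\epsilon\qquad\text{for all }\kappa\ge1. \tag{4.1}$$
Fix $L_G$ and $R$. Let $\epsilon_K$ be the infimum of the $\epsilon$ for which some randomized method with $K$ calls achieves (4.1) with probability at least $1/2$, on every instance that has a multiplier and in every dimension.

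**Corollary 4.1.** *There are absolute constants $c,C>0$ such that, for all large $K$,*
$$c\,\frac{\log K}{\log\log K}\ \le\ \frac{K^2\,\epsilon_K}{L_GR^2}\ \le\ C\log K .$$

*Proof.* Taking $\kappa=1$ and $\kappa\to\infty$ in (4.1) shows that $\hat x$ is an $(\epsilon+y^*\epsilon,\epsilon)$-solution. Apply Theorem 2.1 with $\delta=\epsilon$ and with $\Gamma$ so large that $\Lambda=\log K$.

Conversely, an $(\epsilon,\epsilon)$-solution has $\rho(\hat x)-\rho^*\ge-y^*\epsilon$, so it satisfies (4.1). Theorem 2.2 finds one within $K$ calls when $\epsilon=CL_GR^2\log K/K^2$ and $C$ is large. ∎

Corollary 4.1 uses very large multipliers. An unbounded factor remains when all data have unit scale.

**Corollary 4.2.** *Let $X$ be the unit ball and $L_G=1$. Let the objective be convex, $1$-Lipschitz on $X$, and have a $1$-Lipschitz gradient. Put $\Lambda=\log\log\log(1/\epsilon)$. As $\epsilon\to0$, the number of calls that a randomized method needs to find an $(\epsilon,\epsilon)$-solution with probability $1/2$, in the worst case over all dimensions, is*
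$$\Omega\Big(\sqrt{\frac{\Lambda}{\epsilon\log\Lambda}}\Big)\qquad\text{and}\qquad\mathcal O\Big(\sqrt{\frac\Lambda\epsilon}\Big).$$
*The lower bound also holds for the simple bilevel problem $\min\{f(x):x\in\arg\min_XG\}$, when the output must exceed the optimal value of each level by at most $\epsilon$.*

*Proof.* Apply Theorem 2.1 with $\delta=\epsilon$ and $\Gamma=K$. The resulting quadratic form has a $1$-Lipschitz gradient that vanishes at the origin, so it is $1$-Lipschitz on $X$. Solving the condition on $\epsilon$ for $K$ gives the lower bound. The upper bound is Theorem 2.2 with $\Gamma_*\le2/\epsilon$.

For the bilevel problem, the point $\bar x$ of Section 3.2 minimizes $G$, and $\min G<0$. The upper-level optimal value is thus at most $f(\bar x)$, and (3.6) applies. ∎

## 5. Concluding remarks and future work

For one smooth constraint on a bounded domain, the dependence on an unknown multiplier can be made very weak, but no randomized method removes it. In particular, $\mathcal O(\epsilon^{-1/2})$ calls do not suffice uniformly over smooth data of unit scale.

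Our bounds on the number of calls differ by the factor $\sqrt{\log\Lambda}$, and we have not closed this gap. The loss has two sources: the branching of the tree, and the harmonic sum in Lemma 3.4. The lower bound concerns the curvature of the constraint, and says nothing about the $1/K$ term that arises from many linear constraints. Finally, the method of Theorem 2.2 stores all cuts of a stage and solves auxiliary problems exactly. It would be useful to obtain its guarantee with iterations as cheap as those of APDB.
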